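# Design-based dominance of inverse distance weighting over nearest neighbour interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

The nearest neighbour (NN) interpolator is the limit of the inverse distance weighting interpolator as the smoothing parameter $\alpha$ diverges. Simulations favour finite values of $\alpha$ for smooth surfaces, but suggest that the NN interpolator may catch up when there are discontinuities. We ask whether one finite $\alpha$ can be better for every surface, in terms of design-based mean integrated squared error. The answer is affirmative under uniform random sampling on a simple polygon and under tessellation stratified sampling on a square. Every finite $\alpha$ above a threshold that depends only on the region improves on the NN interpolator, for all bounded non-constant surfaces and all sample sizes $n\ge2$. Hence the NN interpolator is inadmissible under these schemes. Under uniform random sampling, and for surfaces that vanish outside a fixed compact subset of the interior of the region, we obtain the limiting worst-case ratio of the two errors for every $\alpha>3$. In this setting, each $\alpha\ge3.6$ dominates for large samples and no $\alpha\le3$ does. Under systematic grid sampling on a square no finite $\alpha$ dominates, although $\alpha=\infty$ is never the best choice unless all the interpolators coincide.

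**Keywords** Admissibility · Inverse distance weighting interpolator · Mean integrated squared error · Nearest neighbour interpolator · Spatial sampling

## 1 Introduction

Maps of forest attributes, soil properties and pollutants are usually built from a sample of locations, and the mapping method has to be chosen with little knowledge of the surface. Natural surfaces may vary gently in one part of a region and jump along roads or stand borders in another. A comparison between methods is therefore most useful when it does not depend on the surface.

Two of the simplest methods are the nearest neighbour (NN) interpolator and the inverse distance weighting (IDW) interpolator of Shepard (1968), whose weights are proportional to the distances raised to the power $-\alpha$. The former is the case $\alpha=\infty$ of the latter. Fattorini et al. (2018, 2021) proved their design-based consistency. Fattorini et al. (2023) extended consistency to data driven choices of $\alpha$ and compared the two methods by simulation. With continuous populations, IDW did clearly better on two smooth surfaces under uniform random and stratified sampling. The advantage was less clear on a discontinuous surface, and those authors suggested that the NN interpolator may be competitive for real populations with discontinuities. Under systematic sampling, their cross-validation procedure returned the NN interpolator in every run.

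The theoretical results known to us address other questions. Farwig (1986) gave rates of convergence of IDW for smooth surfaces. Lombardi (2002) described the mean and covariance of linear interpolators, including IDW, under random locations. Devroye et al. (1998) and Barzilai et al. (2025) studied the role of $\alpha$ with noisy responses. Samworth (2012) and Xing et al. (2022) compared weighted and unweighted neighbour rules asymptotically, with noise and under smoothness conditions. The closest finite-sample result points in the opposite direction to ours. Cover and Hart (1967) showed, by an example with two separated classes, that no $k$-nearest neighbour classifier dominates the NN classifier.

This paper asks whether a fixed finite $\alpha$ can give a smaller mean integrated squared error than the NN interpolator for all surfaces at once. We have not found this question in the literature. The answer turns out to depend on the sampling scheme, and not on smoothness.

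Section 2 introduces the notation. Section 3 presents the finite-sample dominance result, and Sect. 4 locates the dominating values of $\alpha$ for large samples. Systematic sampling is treated in Sect. 5, and Sect. 6 concludes. Formal statements and proofs are collected in the Appendices.

## 2 Notation and setting

Let the study region $A\subset\mathbb R^2$ be a closed simple polygon, not necessarily convex, and let $\lambda$ be Lebesgue measure. A *surface* is any bounded measurable function $f:A\to\mathbb R$. It is fixed, and its values are recorded at $n\ge2$ random locations $P_1,\dots,P_n$. Three schemes are considered.

- Under *uniform random sampling* (URS), the locations are independent and uniform on $A$.
- Under *tessellation stratified sampling* (TSS), $A$ is the unit square, divided into $n=m^2$ equal square quadrats. One uniform location is drawn independently in each quadrat.
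- Under *systematic grid sampling* (SGS), the region and quadrats are the same. One uniform location is drawn in a quadrat and translated to all the others.

At an unsampled point $p$, the IDW interpolator with $0<\alpha<\infty$ is

$$\widehat f_\alpha(p)=\sum_{i=1}^n w_i(p,\alpha)f(P_i),\qquad w_i(p,\alpha)=\frac{\|P_i-p\|^{-\alpha}}{\sum_{l=1}^n\|P_l-p\|^{-\alpha}}.$$

The NN interpolator $\widehat f_\infty$ gives weight $w_i(p,\infty)=1$ to the nearest location. Ties and sampled points form null sets and are ignored. As in Fattorini et al. (2023), overall precision is measured by the mean integrated squared error (MISE)

$$R_\alpha(f)=\int_A \mathrm E\big[\{\widehat f_\alpha(p)-f(p)\}^2\big]\,dp .$$

We say that $\alpha$ *dominates* on a class of surfaces if $R_\alpha(f)\le R_\infty(f)$ throughout the class, with strict inequality for some $f$. The indicator of an event is written $I(\cdot)$, and $B(p,r)$ is the disc with centre $p$ and radius $r$.

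## 3 Dominance under uniform random and stratified sampling

Proposition 1 in Appendix A shows that, under URS or TSS, there are constants $c>0$ and $\alpha_0<\infty$, depending only on $A$, such that

$$R_\alpha(f)\le\Big(1-\frac c\alpha\Big)R_\infty(f) \tag{1}$$

for every finite $\alpha\ge\alpha_0$, every sample size and every surface. Thus the NN interpolator is inadmissible, and no pattern of discontinuities allows it to catch up.

The starting point is the identity

$$\{\widehat f_\alpha(p)-f(p)\}^2=\sum_i w_i\{f(P_i)-f(p)\}^2-\sum_{i<j}w_iw_j\{f(P_i)-f(P_j)\}^2, \tag{2}$$

where $w_i=w_i(p,\alpha)$. It is familiar from ensemble learning (Krogh and Vedelsby 1995). Taking expectations and integrating gives

$$R_\alpha(f)=R_\infty(f)+L_\alpha(f)-G_\alpha(f), \tag{3}$$

where

$$L_\alpha(f)=\int_A\mathrm E\sum_i\{w_i(p,\alpha)-w_i(p,\infty)\}\{f(P_i)-f(p)\}^2dp$$

is the loss from using locations other than the nearest, and

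$$G_\alpha(f)=\int_A\mathrm E\sum_{i<j}w_iw_j\{f(P_i)-f(P_j)\}^2dp$$

is the gain from averaging.

For large $\alpha$, both terms come mainly from strips of relative width $1/\alpha$ around the edges of the Voronoi cells. The gain is positive on both sides of an edge, whereas the loss cancels to first order. Independence of the locations makes this cancellation uniform over all surfaces.

Two features of (1) cannot be removed. The first is that the region is connected. Let $A$ consist of two disjoint closed squares, and let $f$ be the indicator of one of them, in the spirit of Cover and Hart (1967). Under URS, $R_\infty(f)$ decays exponentially in $n$. For fixed $\alpha$, however, $R_\alpha(f)$ is bounded below by a power of $n$, because the other square always retains some weight.

The second is that the error is integrated. The same argument shows that, if $f$ is the indicator of a sub-polygon, the NN interpolator is eventually better at each point off the discontinuity. Hence (1) is compatible with the finding of Fattorini et al. (2023) that NN was better at about half of the locations of their discontinuous surface.

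## 4 The range of dominating smoothing parameters

The proof of (1) does not give a practical value of $\alpha_0$. Explicit values can be obtained for large samples once edge effects are excluded.

Consider URS, and fix a compact subset $K$ of the interior of $A$, with non-empty interior. Let $\rho_n(\alpha)$ be the supremum of $R_\alpha(f)/R_\infty(f)$ over the surfaces that vanish outside $K$ and are not almost everywhere zero. This is the situation in which the sampled region includes a buffer around the resource. Inside $K$ the surface is arbitrary, and it may change with $n$.

For $\alpha>2$ put $\beta=2/\alpha$. Let $G_s$ denote a gamma variable with shape $s$ and unit scale, and let $T$ be distributed as $G_2$. With $J_0$ the Bessel function of order zero, define

$$V_b=\frac{G_{b-\beta}^{-\beta}}{\Gamma(1-\beta)}\quad(b=1,2),\qquad g(y)=1-J_0(2\sqrt y),\qquad H(y)=\mathrm E\,g(yV_1),$$

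and

$$e_\alpha(z)=(1-\beta)\big(1-\mathrm E\,e^{-zV_2}\big)+\frac\beta2\,\mathrm E\big[H(zT)^2\big],\qquad z>0. \tag{4}$$

This function gives the error of IDW on a sinusoid, with $z$ proportional to the squared frequency. It is an error kernel in the sense used by Blu and Unser (1999) for regular grids. The corresponding kernel of the NN interpolator is $e_\infty(z)=1-e^{-z}$.

Proposition 2 in Appendix B shows that, for $\alpha>3$,

$$\lim_{n\to\infty}\rho_n(\alpha)=\rho(\alpha):=\sup_{z>0}\frac{e_\alpha(z)}{1-e^{-z}}, \tag{5}$$

whatever $A$ and $K$. It also gives the following picture.

| Smoothing parameter | Worst-case ratio as $n\to\infty$ |
|---|---|
| $0<\alpha<3$ | diverges |
| $\alpha=3$ | eventually above $1.43$ |
| $\alpha>3$ close enough to $3$ | limit above $1$ |
| $3.6\le\alpha<\infty$ | limit in $[1-1/\alpha,\,1)$ |

Among the integers, the values that dominate for large $n$ are therefore exactly $\alpha\ge4$. The usual software default $\alpha=2$ can be worse than the NN interpolator by an arbitrarily large factor. The lower bound $1-1/\alpha$ also shows that, under URS, the order $1/\alpha$ of the improvement in (1) is the best possible.

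## 5 Systematic grid sampling

Under SGS the locations are not independent, and (1) fails. Proposition 3 in Appendix C provides, for every grid and every $\alpha_1<\infty$, a surface with three values on which the NN interpolator beats all IDW interpolators with parameter at most $\alpha_1$. This holds even when the parameter is chosen from the data.

The failure is only one of uniformity. For a given grid and surface, the same proposition shows that

$$R_\alpha(f)<R_\infty(f)\quad\text{for all sufficiently large finite }\alpha,$$

unless the $n$ sampled values are almost surely all equal. In particular, the value $\alpha=\infty$, always selected under SGS in Table 1 of Fattorini et al. (2023), does not minimize the MISE for any of their surfaces.

## 6 Conclusions

Under URS on a simple polygon and TSS on a square, the NN interpolator is dominated by IDW with a fixed parameter, for all sample sizes and without smoothness conditions. Under URS with a buffer and a large sample, $\alpha=4$ is the smallest integer that achieves this. Like the NN interpolator, it needs no cross-validation. Under SGS no fixed parameter offers such a guarantee.

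Some points remain open. The threshold in (1) is not explicit, and we do not know whether $\alpha=4$ still dominates when the surface varies up to the edge of the region. For $3<\alpha<3.6$, formula (5) reduces the question to a one-dimensional maximization, which we have settled only near $3$. Finally, the dominance results concern fixed parameters and continuous populations. They make no claim about the cross-validated interpolator or about finite populations.

## Appendix A

**Proposition 1** *Under URS or TSS there exist $c>0$ and $\alpha_0<\infty$, depending only on $A$, such that (1) holds for all finite $\alpha\ge\alpha_0$, all sample sizes $n\ge2$ and all surfaces. Moreover, $R_\infty(f)>0$ unless $f$ is almost everywhere constant.*

In this appendix $c$ and $C$ are positive constants that depend only on $A$ and may change from line to line.

A simple polygon is the image of the unit square under a piecewise affine, bi-Lipschitz homeomorphism $\Phi$. Under TSS take $\Phi$ to be the identity and $m=\sqrt n$. Under URS take $m=\lceil c_0\sqrt n\rceil$, where $c_0\ge2$ is a large constant depending only on $\Phi$, to be fixed in Lemma 2. Put $h=1/m$, so that $c\le nh^2\le C$.

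Under both schemes the $P_i$ are independent, and $P_i$ is uniform on a polygon $A_i$, which is $A$ or a quadrat. Their densities $\pi_i$ satisfy $\sum_i\pi_i=n/\lambda(A)$ almost everywhere on $A$.

For $p\in A$ let $d_i=\min_{k\ne i}\|P_k-p\|$. Since $\lambda\{A\cap B(p,r)\}\ge cr^2$ for $r\le\operatorname{diam}A$,

$$\Pr(d_i>r)\le\exp\Big\{1-\sum_k\Pr\big(P_k\in B(p,r)\big)\Big\}\le e\cdot e^{-cr^2/h^2}. \tag{A1}$$

The probability is zero for larger $r$. So every moment of $d_i/h$ is bounded, uniformly in $p$, $i$ and $n$.

Let $Q_a$, $a\in\{1,\dots,m\}^2$, be the squares of side $h$ that tile the unit square. Write $a\sim b$ if two of them share a side. Put $F=f\circ\Phi$ and

$$D_{ab}=\int_{Q_a}\int_{Q_b}\{F(u)-F(u')\}^2du'\,du,\qquad \mathcal E(f)=h^{-2}\sum_{a\sim b}D_{ab}.$$

The first lemma is a comparison along paths, of the kind used by Diaconis and Saloff-Coste (1993).

**Lemma 1** *For every surface,*

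$$h^{-2}\int_A\int_A\{f(x)-f(p)\}^2\big(1+\|x-p\|/h\big)^{-5}dx\,dp\le C\,\mathcal E(f).$$

*Proof* By Minkowski's inequality, $D_{ab}^{1/2}$ satisfies the triangle inequality. In particular, $D_{aa}\le4D_{ab}$ when $a\sim b$.

For a displacement $v\in\mathbb Z^2$ of $\ell^1$ length $j\ge1$, fix a monotone lattice path from $0$ to $v$. Then $D_{a,a+v}$ is at most $j$ times the sum of the $D$'s over the steps of this path translated by $a$. Summing over $a$ gives $\sum_aD_{a,a+v}\le j^2h^2\mathcal E(f)$.

There are $4j$ such displacements. Since $\Phi$ is bi-Lipschitz, the weight in the integral is at most $Cj^{-5}$ on the corresponding pairs of cells. The result follows from $\sum_jj^{-2}<\infty$. □

**Lemma 2** *For $\alpha\ge3$, $G_\alpha(f)\ge c\,\mathcal E(f)/\alpha$.*

*Proof* We have

$$G_\alpha(f)=\frac12\sum_{i\ne j}\int_A\int_A\{f(x)-f(y)\}^2\pi_i(x)\pi_j(y)M_{ij}(x,y)\,dx\,dy,$$

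where $M_{ij}(x,y)=\int_A\mathrm E[w_iw_j\mid P_i=x,P_j=y]\,dp$.

Fix $a\sim b$, say with $Q_b$ to the right of $Q_a$. Vertical neighbours are treated in the same way. Call $(u,u')\in Q_a\times Q_b$ *good* if $u_1'-u_1\ge h/4$, and put $x=\Phi(u)$, $y=\Phi(u')$. Almost everywhere, $\sum_{i\ne j}\pi_i(x)\pi_j(y)\ge ch^{-4}$. It therefore suffices to show that good pairs account for at least half of $D_{ab}$, and that

$$M_{ij}(x,y)\ge ch^2/\alpha \tag{A2}$$

for good pairs with $\pi_i(x)\pi_j(y)>0$.

For the first claim, let $U$ and $U'$ be independent and uniform on $Q_a$ and $Q_b$, and let $\mu=\mathrm EF(U)$. Given either variable, the pair is not good with probability at most $1/4$. Hence such pairs contribute to $\mathrm E\{F(U)-F(U')\}^2$ at most

$$\tfrac12\big[\mathrm E\{F(U)-\mu\}^2+\mathrm E\{F(U')-\mu\}^2\big]=\tfrac12\,\mathrm E\{F(U)-F(U')\}^2 .$$

To prove (A2), we first find many points that are almost equidistant from $x$ and $y$. Since $m\ge2$, there is a vertical unit vector $v$ such that

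$$\gamma(t,s)=u+t(u'-u)+sv,\qquad 0\le t\le1,\quad 0\le s\le\varepsilon h,$$

stays in the unit square whenever $\varepsilon\le1$.

The function $\tau(p)=\|p-x\|-\|p-y\|$ is 2-Lipschitz, and $\|x-y\|\ge ch$. So we can choose $\varepsilon\le1/36$, depending only on $\Phi$, such that $\|x-y\|\ge2\varepsilon h$ and, for every $s$, $\tau\{\Phi\gamma(t,s)\}$ passes from below $-\varepsilon h$ at $t=0$ to above $\varepsilon h$ at $t=1$.

This function of $t$ is $Ch$-Lipschitz, so its absolute value is at most $\varepsilon h/\alpha$ on a set of measure at least $c/\alpha$. The Jacobian of $\gamma$ is at least $h/4$ in absolute value. Thus the set

$$N=\{p=\Phi\gamma(t,s):|\tau(p)|\le\varepsilon h/\alpha\}$$

has area at least $ch^2/\alpha$.

For $p\in N$, both $\|p-x\|$ and $\|p-y\|$ are at least $\varepsilon h/2$. The larger of the two, say $r$, is at most $1+2/\alpha$ times the smaller, and $r\le4\operatorname{Lip}(\Phi)h$. Let $\Omega$ be the event that no $P_k$ with $k\ne i,j$ lies in $B(p,r)$. We claim that $\Pr(\Omega)\ge c$.

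Under URS, choose $c_0$ so large that $\pi r^2/\lambda(A)\le1/(2n)$. Then $\Pr(\Omega)\ge1/2$.

Under TSS, measure lengths in units of $h$ and take $Q_a\cup Q_b=[0,2]\times[0,1]$. Let $o$ be the midpoint of $x$ and $y$, and let $r_0=\|x-y\|/2\le\sqrt5/2$. On the segment from $x$ to $y$, $|\tau|$ is twice the distance to $o$. It follows that $\|p-o\|\le3\varepsilon$ and $B(p,r)\subset B(o,r_0+1/6)$.

Every other quadrat has a corner $q$ with

$$\|q-o\|^2-r_0^2=\langle q-x,q-y\rangle\ge1 .$$

Indeed, for a quadrat in another row take $q_1\notin(0,2)$ and $q_2\notin(-1,2)$, and for one in the same row take $q_1\notin(-1,3)$. Hence $\|q-o\|\ge r_0+1/3$, and the quarter disc of radius $1/6$ at that corner lies outside $B(p,r)$. Only a bounded number of quadrats meet $B(p,r)$, so the claim follows by independence.

Now let $Z=\sum_{k\ne i,j}(r/\|P_k-p\|)^\alpha$. Since $(1+2/\alpha)^\alpha\le e^2$, we have $w_iw_j\ge(1+e^2+Z)^{-2}$. Also

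$$\mathrm E[ZI(\Omega)]\le Ch^{-2}\int_{\|v\|>r}(r/\|v\|)^3dv\le C.$$

Jensen's inequality, conditionally on $\Omega$, gives $\mathrm E[w_iw_j\mid P_i=x,P_j=y]\ge c$. Integrating over $N$ proves (A2). □

**Lemma 3** *Let $r=\|x-p\|>0$ and $W_\alpha=\mathrm E[w_i(p,\alpha)\mid P_i=x]$. For $\alpha\ge70$,*

$$|W_\alpha-W_\infty|\le C\alpha^{-5/4}(1+r/h)^{-5}.$$

*Proof* Let $F_k$ be the distribution function of $\log\|P_k-p\|$. Then $F_k'(t)=e^{2t}\theta_k(t)/\lambda(A_k)$, where $\theta_k(t)$ is the angular measure of the part of the circle $\partial B(p,e^t)$ that lies in $A_k$. We first show that

$$|\theta_k(t+u)-\theta_k(t)|\le C|u|^{1/2}. \tag{A3}$$

A direction contributes to this difference only if the ray from $p$ meets the line of a side of $A_k$ at a log-distance between $t$ and $t+u$. Lines through $p$ contribute a null set of directions. A line at distance $d>0$ is met at log-distance $\log d-\log\cos\varphi$, where $\varphi$ is the angle from the normal. This has derivative $\tan\varphi\ge\varphi$ on $[0,\pi/2)$. So each line contributes a set of measure at most $2\sqrt{2|u|}$, and (A3) follows.

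Put $\ell=\log r$ and

$$\nu_k(u)=r^2e^{2|u|}\,I\{A_k\cap B(p,re^{|u|})\ne\emptyset\}/\lambda(A_k).$$

For $|u'|\le|u|$, (A3) gives

$$F_k'(\ell+u')\le2\pi\nu_k(u),\qquad|F_k'(\ell+u')-F_k'(\ell)|\le C\nu_k(u)|u|^{1/2}. \tag{A4}$$

Under both schemes,

$$\sum_k\nu_k(u)\le C(1+r/h)^4e^{4|u|}. \tag{A5}$$

Next we write the weight as the probability of winning an exponential race, a standard device in choice theory (Yellott 1977). If $\xi_1,\dots,\xi_n$ are independent standard exponential variables, then $w_i(p,\alpha)$ is the probability, given the sample, that $i$ minimizes $\xi_k\|P_k-p\|^\alpha$. Put $u_k=\alpha^{-1}\log(\xi_i/\xi_k)$ for $k\neq i$. By independence of the locations,

$$W_\alpha=\mathrm E\,\Psi(u),\qquad W_\infty=\Psi(0),\qquad\Psi(u)=\prod_{k\ne i}\{1-F_k(\ell+u_k)\}.$$

The $u_k$ are exchangeable, and each $\alpha u_k$ is standard logistic. In particular, $\mathrm Eu_k=0$.

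All factors of $\Psi$ lie in $[0,1]$. Applying (A4) to $\nabla\Psi(tu)-\nabla\Psi(0)$ for $0\le t\le1$ gives

$$|\Psi(u)-\Psi(0)-\langle\nabla\Psi(0),u\rangle|\le C\sum_k\nu_k(u_k)|u_k|^{3/2}+C\sum_{j\ne k}\nu_j(u_j)\nu_k(u_k)|u_ju_k| .$$

Take expectations. The linear term vanishes. By exchangeability, $u_k$ and $(u_j,u_k)$ may be replaced by one fixed variable and one fixed pair, after which (A5) applies. The logistic law has exponential moments of every order below one. Hence

$$|W_\alpha-W_\infty|\le C\alpha^{-3/2}(1+r/h)^8 .$$

This proves the lemma when $1+r/h\le\alpha^{1/52}$.

Otherwise, note that given $P_i=x$, for $70\le\alpha\le\infty$,

$$w_i(p,\alpha)\le\min(1,d_i/r)^{70}\le\Big(\frac{h+d_i}{h+r}\Big)^{70}. \tag{A6}$$

By (A1), both $W_\alpha$ and $W_\infty$ are then at most $C(1+r/h)^{-70}\le C\alpha^{-5/4}(1+r/h)^{-5}$. □

*Proof of Proposition 1* Condition on $P_i$ in the $i$th term of $L_\alpha$, and use $\sum_i\pi_i\le Ch^{-2}$. Lemmas 1 and 3 give $|L_\alpha(f)|\le C\alpha^{-5/4}\mathcal E(f)$ for $\alpha\ge70$. In the same way, (A6) and Lemma 1 give $R_\infty(f)\le C\mathcal E(f)$. By (3) and Lemma 2, for $\alpha\ge\alpha_0$ with $\alpha_0$ large enough,

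$$R_\infty(f)-R_\alpha(f)\ge\big(c\alpha^{-1}-C\alpha^{-5/4}\big)\mathcal E(f)\ge\frac c{2\alpha}\mathcal E(f)\ge\frac c{2C\alpha}R_\infty(f).$$

The same chain shows that $R_\infty(f)=0$ forces $\mathcal E(f)=0$. In that case $f$ is almost everywhere constant, by Lemma 1. □

## Appendix B

**Proposition 2** *Under URS, let $K$ and $\rho_n(\alpha)$ be as in Sect. 4.*

*(i) If $0<\alpha<3$, then $\rho_n(\alpha)\to\infty$. Moreover, $\liminf_n\rho_n(3)>1.43$.*

*(ii) If $3<\alpha<\infty$, then (5) holds and $1-1/\alpha\le\rho(\alpha)<\infty$.*

*(iii) $\rho(\alpha)<1$ for all finite $\alpha\ge3.6$, while $\rho(\alpha)>1$ for all $\alpha>3$ close enough to $3$.*

Let $\{X_i\}$ be a Poisson process of intensity $1/\pi$ on the plane, and let $w_i$ be its IDW weights at the origin. For $2<\alpha<\infty$ the ranked weights have the Poisson–Dirichlet law with parameters $(\beta,0)$ (Pitman and Yor 1997). The Laplace transform method used next was applied to normalized smoothers by Lombardi and Schneider (2001).

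**Lemma 4** *For $2<\alpha\le\infty$, $\omega\in\mathbb R^2\setminus\{0\}$ and $z=\|\omega\|^2/4$,*

$$\mathrm E\Big|\sum_iw_ie^{\mathrm i\langle\omega,X_i\rangle}-1\Big|^2=2e_\alpha(z).$$

*Proof* The $s_i=\|X_i\|^2$ form a unit Poisson process on $(0,\infty)$, and the directions are independent and uniform. Averaging over directions turns the left side into

$$2\,\mathrm E\sum_iw_i^2g(zs_i)+\mathrm E\sum_{i\ne j}w_iw_jg(zs_i)g(zs_j).$$

The series of $J_0$ gives $\mathrm E\,g(yG_1)=1-e^{-y}$. This settles the case $\alpha=\infty$.

For finite $\alpha$, put $\gamma=\Gamma(1-\beta)$ and $S=\sum_is_i^{-1/\beta}$. Then $\mathrm Ee^{-tS}=\exp(-\gamma t^\beta)$. For $b=1,2$, the substitution $u=ts^{-1/\beta}$ gives

$$\int_0^\infty s^{-b/\beta}e^{-ts^{-1/\beta}}g(zs)\,ds=\beta\,\Gamma(b-\beta)\,t^{\beta-b}\,\mathrm E\,g(z\gamma t^\beta V_b).$$

Insert $S^{-2}=\int_0^\infty te^{-tS}dt$, apply the Mecke formula (Last and Penrose 2017, Chap. 4), and substitute $y=\gamma t^\beta$. The two expectations become

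$$(1-\beta)\int_0^\infty e^{-y}\,\mathrm E\,g(zyV_2)\,dy\qquad\text{and}\qquad\beta\int_0^\infty ye^{-y}H(zy)^2dy .$$

This is (4). □

**Lemma 5** *For all $u>0$, $\mathrm E\min(uT,1)\le1-e^{-8u/3}$.*

*Proof* We show that $N(u)=\mathrm E(1-uT)_+\ge e^{-8u/3}$. For every $\tau>0$, restricting to $T\le\tau$ gives

$$N(u)\ge1-(1+\tau)e^{-\tau}-u\{2-(2+2\tau+\tau^2)e^{-\tau}\}.$$

The choices $\tau=\infty$, $3.5$ and $2.7$ give the lower bounds

$$1-2u,\qquad0.864-1.359u,\qquad0.751-1.013u .$$

At $u=0.2$, $0.33$ and $0.4$, the convex function $e^{-8u/3}$ is below $0.587$, $0.415$ and $0.345$. Checking endpoints shows that the three lines lie above it on $[0,0.2]$, $[0.2,0.33]$ and $[0.33,0.4]$, respectively.

For $u\ge0.4$ put $t=1/u\le2.5$, and let $Y$ be a beta variable with parameters $(2,2)$. It is symmetric about $1/2$ with variance $1/20$, so

$$N(u)=\frac{t^2}6\,\mathrm Ee^{-tY}\ge\frac{t^2}6e^{-t/2}\Big(1+\frac{t^2}{40}\Big).$$

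The logarithm of the right side, plus $8/(3t)$, has derivative at most

$$\Big(\frac2t-\frac8{3t^2}\Big)-\frac12+\frac t{20}\le\frac38-\frac12+\frac18=0 .$$

Its value at $t=2.5$ exceeds $0.002$. It is therefore positive on $(0,2.5]$. □

**Lemma 6** *(a) For $2<\alpha<\infty$, $e_\alpha(z)\to1-1/\alpha$ as $z\to\infty$.*

*(b) As $z\to0$, $e_\alpha(z)/z\to\infty$ if $2<\alpha<3$, and $\liminf e_3(z)/z>1.43$.*

*(c) For $3<\alpha<\infty$ there is a finite $\Lambda=\Lambda(\alpha)$ such that $e_\alpha(z)\le1-e^{-\Lambda z}$ for all $z>0$. If $\alpha\ge3.6$, then $\Lambda<1$.*

*Proof* We use the standard bounds $-0.403\le J_0\le1$, which give $0\le g<\sqrt2$. Part (a) follows by bounded convergence, since $g(y)\to1$ as $y\to\infty$.

Put

$$\sigma(\beta)=(1-\beta)\,\mathrm EV_2=\frac{\Gamma(2-2\beta)}{\Gamma(1-\beta)^2}.$$

With $\gamma=\Gamma(1-\beta)$, the density of $\sqrt{V_1}$ is $s^{-2}\psi(s)$, where

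$$\psi(s)=\alpha\gamma^{-\alpha/2}s^{3-\alpha}\exp\{-(\gamma s^2)^{-\alpha/2}\}.$$

Therefore

$$\frac{H(y)}{2\sqrt y}=\int_0^\infty\frac{1-J_0(r)}{r^2}\,\psi\Big(\frac r{2\sqrt y}\Big)dr. \tag{B1}$$

*Part (b).* Averaging $\int_0^\infty(1-\cos ar)r^{-2}dr=\pi|a|/2$ over $a=\sin\varphi$ gives $\int_0^\infty\{1-J_0(r)\}r^{-2}dr=1$. As $s\to\infty$, $\psi(s)$ diverges if $\alpha<3$ and tends to $3\Gamma(1/3)^{-3/2}$ if $\alpha=3$. Apply Fatou's lemma, first in (B1) and then in (4), recalling that $\mathrm ET=2$. This proves divergence for $\alpha<3$, and gives

$$\liminf_{z\to0}\frac{e_3(z)}z\ge\frac{\Gamma(2/3)}{\Gamma(1/3)^2}+\frac{24}{\Gamma(1/3)^3}>1.43 .$$

*Part (c).* We give two bounds of the form $H(y)^2\le\kappa y$.

For $y\le3$, the alternating series of $J_0$ gives $g(y)\le y(1-y/4+y^2/36)$. The maximum of $y(1-y/4+y^2/36)^2$ on $[0,3]$ is $0.75264$, attained at $y=2.4$. For $y\ge3$ we have $g^2<2$. Hence $g(y)^2\le0.753\,y$ for all $y$, and we may take $\kappa$ equal to

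$$\kappa_1(\beta)=0.753\big(\mathrm E\sqrt{V_1}\big)^2=0.753\,\frac{\Gamma(1-3\beta/2)^2}{\Gamma(1-\beta)^3}.$$

This is increasing in $\beta$, because the digamma function is increasing.

For the second bound, termwise integration gives

$$\frac{1-J_0(r)}{r^2}=\int_0^1\log(1/s)J_0(rs)\,s\,ds .$$

Parseval's formula for the Hankel transform then yields

$$\int_0^\infty\{1-J_0(r)\}^2r^{-3}dr=\int_0^1s\log^2s\,ds=\frac14 .$$

Apply the Cauchy–Schwarz inequality to (B1), with the measure $dr/r$. It shows that we may also take $\kappa$ equal to

$$\kappa_2(\beta)=\int_0^\infty\psi(s)^2\frac{ds}s=\frac{2^{3\beta-1}\,\Gamma(2-3\beta)}{\beta\,\Gamma(1-\beta)^3}.$$

With either choice, $H(y)^2\le2\min(\kappa y/2,1)$. Lemma 5 and the concavity of $1-e^{-x}$ give

$$e_\alpha(z)\le(1-\beta)\big(1-e^{-z\mathrm EV_2}\big)+\beta\big(1-e^{-4\kappa z/3}\big)\le1-e^{-\Lambda z},\qquad\Lambda=\sigma(\beta)+\tfrac43\beta\kappa .$$

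It remains to obtain $\Lambda<1$ for $0<\beta\le5/9$. With $b=1-\beta$,

$$\sigma=\frac b2\cdot\frac{\Gamma(1+2b)}{\Gamma(1+b)^2}.$$

The second factor is increasing in $b$. It is also convex, since it equals $(2/\pi)\int_0^{\pi/2}(2\sin\varphi)^{2b}d\varphi$. Hence $\sigma$ is convex.

On $[0,3/8]$ take $\kappa=\kappa_1(3/8)<1.047$. Then $\Lambda$ is convex in $\beta$ and equals $1$ at $\beta=0$. At $\beta=3/8$ it is below $0.441+0.524<1$. So $\Lambda<1$ on $(0,3/8]$.

On $[3/8,5/9]$ take $\kappa=\kappa_2(\beta)$. The second derivative of $\log\{\beta\kappa_2(\beta)\}$ is

$$\sum_{k\ge0}\Big\{\frac9{(k+2-3\beta)^2}-\frac3{(k+1-\beta)^2}\Big\},$$

and every term is positive on this interval. Thus $\Lambda$ is again convex. At $\beta=3/8$ it is below $0.441+0.537<1$, and at $\beta=5/9$ it is below $0.272+0.717<1$. □

The numerical bounds above use the following values of the gamma function.

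| $x$ | $1/3$ | $7/16$ | $4/9$ | $5/8$ | $2/3$ | $7/8$ | $8/9$ | $5/4$ |
|---|---|---|---|---|---|---|---|---|
| $\Gamma(x)$ | 2.6789 | 2.0248 | 1.9929 | 1.4345 | 1.3541 | 1.0897 | 1.0778 | 0.9064 |

*Proof of Proposition 2* Now put $h=\{\lambda(A)/(\pi n)\}^{1/2}$, and allow constants to depend on a finite $\alpha$. For $p\in A$, the rescaled locations $X_i^n=(P_i-p)/h$ have intensity $1/\pi$ on $(A-p)/h$.

Let $p$ range over a compact subset of the interior of $A$, and fix $M$. For large $n$, the law of the rescaled locations in $B(0,M)$ does not depend on $p$, and it converges in total variation to that of the Poisson process. For $2<\alpha<\infty$, the expected sum of $\|X_i^n\|^{-\alpha}$ over the remaining locations is at most $CM^{2-\alpha}$. Letting $n$ and then $M$ grow, the weights and rescaled locations converge in law to their Poisson counterparts, uniformly in $p$. The same holds for $\alpha=\infty$. We call this the *local limit*.

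*Lower bound for $\alpha>2$.* Let $\chi\not\equiv0$ be continuous and supported in $K$. Let $f_n$ and $f_n'$ be the real and imaginary parts of $\chi(p)e^{\mathrm i\langle\omega,p\rangle/h}$. The local limit, bounded convergence and Lemma 4 give

$$R_\alpha(f_n)+R_\alpha(f_n')\to2e_\alpha(\|\omega\|^2/4)\int\chi^2,\qquad2<\alpha\le\infty .$$

Since $\omega$ is arbitrary,

$$\liminf_n\rho_n(\alpha)\ge\sup_{z>0}\frac{e_\alpha(z)}{1-e^{-z}}. \tag{B2}$$

Together with Lemma 6(b), this proves (i) for $2<\alpha\le3$.

*Lower bound for $\alpha\le2$.* Let $f$ be the indicator of a disc of radius $Mh$ centred at an interior point of $K$. Its translate by $v$ differs from it on an area of at most $CMh\|v\|$. So (A1) gives $R_\infty(f)\le CMh^2$, with $C$ independent of $M$.

For $p$ in the disc, the total weight of the locations in the disc is at most

$$\sum_{\|X_i^n\|\le2M}\|X_i^n\|^{-\alpha}\Big/\sum_i\|X_i^n\|^{-\alpha}.$$

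The numerator is bounded in probability. The denominator diverges in probability, because the corresponding Poisson sum is infinite. Both statements are uniform in $p$. Hence $R_\alpha(f)\ge\{1-o(1)\}\pi M^2h^2$. Since $M$ is arbitrary, (i) follows.

*Upper bound for $\alpha>3$.* Extend $f$ by zero and put $\Delta_v(p)=f(p+hv)-f(p)$. Expanding the square gives

$$R_\alpha(f)=\iint k_n(p,v)\Delta_v(p)^2\,dv\,dp+\iiint l_n(p,v,v')\Delta_v(p)\Delta_{v'}(p)\,dv\,dv'\,dp, \tag{B3}$$

where

$$k_n=\pi^{-1}\mathrm E[w_1^2\mid X_1^n=v],\qquad l_n=\pi^{-2}(1-1/n)\,\mathrm E[w_1w_2\mid X_1^n=v,X_2^n=v'].$$

The kernels are set to zero when one of the points involved is outside $A$. Arguing as in (A1) and (A6), with the nearest of the other $n-2$ locations, we get

$$k_n\le C(1+\|v\|)^{-2\alpha},\qquad l_n\le C(1+\|v\|)^{-\alpha}(1+\|v'\|)^{-\alpha}. \tag{B4}$$

If $\Delta_v(p)\ne0$, then $p$ is within $h\|v\|$ of $K$. For fixed $v$ and $v'$, the local limit shows that $k_n$ and $l_n$ converge, uniformly over such $p$, to the Poisson kernels $k(v)$ and $l(v,v')$. Denote the two uniform errors by $\epsilon_n(v)$ and $\epsilon_n'(v,v')$. They tend to zero pointwise and satisfy the bounds (B4).

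Let $R_\alpha^\circ(f)$ be (B3) with the Poisson kernels, and let $\tilde f$ be the Fourier transform of $f$. By Plancherel's theorem and Lemma 4,

$$R_\alpha^\circ(f)=\frac1{2\pi^2}\int|\tilde f(\xi)|^2e_\alpha(h^2\|\xi\|^2/4)\,d\xi. \tag{B5}$$

The inequality $|e^{\mathrm i\langle\omega,v\rangle}-1|^2\le C(1+\|v\|)^2(1-e^{-\|\omega\|^2/4})$ gives

$$\int\Delta_v(p)^2dp\le C(1+\|v\|)^2R_\infty^\circ(f).$$

By the Cauchy–Schwarz inequality in $p$, the ratio $|R_\alpha(f)-R_\alpha^\circ(f)|/R_\infty^\circ(f)$ is therefore at most

$$C\int\epsilon_n(v)(1+\|v\|)^2dv+C\iint\epsilon_n'(v,v')(1+\|v\|)(1+\|v'\|)\,dv\,dv'.$$

This does not depend on $f$. It tends to zero by dominated convergence, because $(1+\|v\|)^{1-\alpha}$ is integrable on the plane when $\alpha>3$.

The same argument applies to the NN interpolator, for which $l_n=0$ and the bound on $k_n$ holds with any exponent. By (B5), $R_\alpha^\circ(f)\le\rho(\alpha)R_\infty^\circ(f)$. Hence $\limsup_n\rho_n(\alpha)\le\rho(\alpha)$, which with (B2) proves (5). The bounds in (ii) follow from Lemma 6(a) and (c).

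*Part (iii).* Let $\alpha\ge3.6$. The continuous function $e_\alpha(z)/(1-e^{-z})$ is below $1$ on $(0,\infty)$. Its upper limit at zero is at most $\Lambda<1$, and its limit at infinity is $1-1/\alpha$. So $\rho(\alpha)<1$.

Finally, Lemma 6(b) provides $z$ with $e_3(z)>1-e^{-z}$. By (4), $e_\alpha(z)$ is continuous in $\alpha$, so the inequality persists for $\alpha$ near $3$. □

## Appendix C

**Proposition 3** *Consider SGS with a fixed $m\ge2$.*

*(i) For every $\alpha_1<\infty$ there is a surface with three values on which every IDW interpolator whose parameter, possibly data driven, lies in $(0,\alpha_1]$ has a larger MISE than the NN interpolator.*

*(ii) If $f(P_1),\dots,f(P_n)$ are not almost surely all equal, then $R_\alpha(f)<R_\infty(f)$ for all sufficiently large finite $\alpha$.*

*Proof* Put $h=1/m$. Index the locations as $P_k=U+hk$, where $k\in\{0,\dots,m-1\}^2$ and $U$ is uniform on $[0,h]^2$.

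*Part (i).* Let $S=[0,h/4]^2$, and let $S'$ be the set of $p\in A$ whose first coordinate modulo $h$ lies in $(3h/4,7h/8)$. Take $f(p)=I(p\in S)-M\,I(p\in S')$.

If $U\notin S$, all the sampled values are equal, and all the interpolators coincide. If $U\in S$, the sampled values are $1$ at $P_0$ and $0$ elsewhere, so the interpolator equals $w_0(p,\alpha)$.

In the latter case, a point $p\in S'$ is never nearest to $P_0$, and it is at least $h/8$ away from every location. Hence $w_0(p,\infty)=0$, while $w_0(p,\alpha)\ge\eta:=n^{-1}(h/12)^{\alpha_1}$. The squared error of IDW thus exceeds that of NN by at least $2M\eta$ on $S'$, which has area $1/8$. Outside $S'$ both squared errors lie in $[0,1]$. The difference in MISE is at least $(M\eta/4-1)/16$, which is positive for $M>4/\eta$.

*Part (ii).* Constants may now depend on $m$ and $f$. Put $q=p-U$. The weights become non-random functions $w_k(q,\alpha)$, determined by the nodes $hk$. By (3), it suffices to prove that $G_\alpha(f)\ge c/\alpha$ and $L_\alpha(f)=o(1/\alpha)$.

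By assumption, $\mathrm E\{f(P_k)-f(P_l)\}^2>0$ for some adjacent nodes $hk$ and $hl$. The set $A-U$ always contains $[0,1-h]^2$. This square contains a rectangle with sides $h/4$ and $h/(4\alpha)$, adjoining the midpoint of the two nodes, with its long side on their bisector. On this rectangle the distances to both nodes are within a factor $1+C/\alpha$ of the smallest distance, so $w_kw_l\ge c$. Hence $G_\alpha(f)\ge c/\alpha$.

For the loss, write

$$L_\alpha(f)=\sum_k\int_{[-h,1]^2}\phi_k(q)\{w_k(q,\alpha)-w_k(q,\infty)\}\,dq,$$

where

$$\phi_k(q)=\mathrm E\big[\{f(U+hk)-f(U+q)\}^2I(U+q\in A)\big].$$

The function $\phi_k$ is bounded. It is also continuous, by the continuity of translations in $L^1$.

The Voronoi edges of the nodes form finitely many horizontal and vertical lines. Let $\delta(q)$ be the distance from $q$ to their union. The squared distances from $q$ to its nearest node and to any other node differ by at least $2h\delta(q)$. Therefore

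$$|w_k(q,\alpha)-w_k(q,\infty)|\le ne^{-c\alpha\delta(q)}. \tag{C1}$$

Split the domain according to the nearest line. On each part write $q=q_0+t\nu/\alpha$, with $q_0$ on the line and $\nu$ a unit normal, so that $\alpha\,dq=dq_0\,dt$.

Suppose that $q_0$ is not a crossing point of two lines. If $hk$ is one of the two nodes nearest to $q_0$, the difference of weights converges to $(1+e^{-at})^{-1}-I(at>0)$ for some $a\ne0$. Otherwise it converges to zero. In both cases the limit is odd in $t$, while $\phi_k(q)\to\phi_k(q_0)$. By (C1) and dominated convergence, $\alpha L_\alpha(f)\to0$. □
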